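# INERTIAL LINESEARCH EXTRAGRADIENT ALGORITHMS WITH RARELY ACTIVATED CONSTRAINTS FOR BILEVEL SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng's algorithms for the bilevel split pseudomonotone variational inequality perform two linesearches and evaluate a quasi-nonexpansive mapping in every iteration. Under assumptions on the data that include his, we show that strong convergence persists when these steps are omitted for unboundedly long stretches. Any finite number $N\ge3$ of constraints is allowed. Let $\beta_k$ be the upper-level step sizes. If the constraints follow at most two schedules, or the space is finite dimensional, convergence holds for all data exactly when the sums of $\beta_k$ over the stretches of omission tend to zero. For general schedules, let $\beta_k=(k+1)^{-b}$ with $0<b\le1$, and let constraint $i$ wait $O(k^{a_i})$ iterations, where $a_1\ge\dots\ge a_N\ge0$. Convergence holds for all data and all such schedules exactly when $a_1+a_2<b$ or $2a_1\le b$. The counterexample behind this criterion uses three fixed-point constraints in infinite dimensions.

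**Keywords.** Bilevel split variational inequality; Linesearch extragradient method; Quasi-nonexpansive mapping; Control sequence; Strong convergence

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For $F:C\to\mathcal H$, put
$$\mathrm{Sol}(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A basic method for this variational inequality is Korpelevich's extragradient method [14]. Linesearch variants such as [12] dispense with Lipschitz continuity.

Censor, Gibali and Reich [6] coupled two variational inequalities through a bounded linear operator $A$, which leads to the set
$$\Omega=\{x\in\mathrm{Sol}(C,F):Ax\in\mathrm{Sol}(Q,G)\}.$$
Anh [2] solved a strongly monotone variational inequality over $\Omega$ by a linesearch method. Ceng [5, Theorems 3.1 and 3.2] added inertia, a viscosity term and a constraint $x\in\mathrm{Fix}(T)$. He proved strong convergence when $F,G$ are pseudomonotone and sequentially weak-to-norm continuous, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero. For related problems, weaker continuity assumptions appear in [17, 19], and step sizes independent of $\|A\|$ appear in [15, 16].

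In [2, 5], every constraint is processed in every iteration. We ask how much of this work is needed. For Halpern-type and hybrid steepest-descent methods, the deterministic results known to us require each constraint to return within a bounded number of iterations; see [3, 4, 9].

Unbounded waiting times have been studied for other methods. For products of operators without an upper level, weak convergence results were obtained by Amemiya and Ando [1], Dye and Reich [8] and, for slowly growing cycles, Tseng [18]. Norm convergence can fail even for three linear projections [13]. Dykstra's algorithm admits general orders [11], but it concerns nearest points and needs the projection onto each constraint set.

We allow an arbitrary subset of the constraints to be processed in each iteration of Ceng's algorithms. Under conditions (A1)–(A4) below, which include the setting of [5], we prove the following.

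- Theorem 3.1 gives strong convergence for three classes of schedules with unbounded waiting times. It contains both theorems of [5].
- Corollary 3.1 gives the exact condition when there are at most two schedules or the dimension is finite. For example, let $\beta_k=1/(k+1)$ and apply $T$ in every iteration. Then the two linesearches and the operators $A,A^*$ are needed in only $O(\log^2K)$ of the first $K$ iterations.
- Theorem 3.2 gives the exact condition for power-law step sizes and waiting times, over all problems with $N\ge3$ constraints.

The usual proof shows that the iterates hardly move while all constraints are being visited. That estimate is not available here. We show instead that weak limits of the iterates can only move *away* from the solution during such a period, and then exclude this motion by averaging. No rate of convergence is claimed.

Section 2 treats the linesearch. Section 3 contains the algorithm, its convergence and the counterexamples.

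## 2. PRELIMINARIES

A mapping $T:C\to C$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in\mathrm{Fix}(T)$. Its fixed point set is closed and convex. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Let $Q$ be a nonempty closed convex subset of a Hilbert space. An operator $G$ on $Q$ is *pseudomonotone* if $\langle Gu,y-u\rangle\ge0$ implies $\langle Gy,y-u\rangle\ge0$ for $u,y\in Q$. We call $G$ *admissible* if it is uniformly continuous on bounded subsets of $Q$ and is either monotone, or pseudomonotone and sequentially weak-to-weak continuous. Since $Q$ is convex, such an operator is bounded on bounded sets.

**Lemma 2.1** ([7]). *Let $G$ be continuous and pseudomonotone on $Q$, and let $u\in Q$. Then $u\in\mathrm{Sol}(Q,G)$ if and only if $\langle Gy,y-u\rangle\ge0$ for all $y\in Q$. In particular, $\mathrm{Sol}(Q,G)$ is closed and convex.*

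Fix $\gamma\in(0,1)$. The linesearch step of [2, 5] defines a mapping $L=L_{Q,G}:Q\to Q$ as follows. Given $u\in Q$, let $v=P_Q(u-Gu)$. If $v=u$, put $Lu=u$. Otherwise take the least integer $i\ge0$ for which $w=u+\gamma^i(v-u)$ satisfies
$$\langle Gw,u-v\rangle\ge\tfrac12\|u-v\|^2,\tag{2.1}$$
and put
$$Lu=P_Q(u-\sigma Gw),\qquad \sigma=\frac{\langle Gw,u-w\rangle}{\|Gw\|^2}.$$

The next lemma follows standard lines; compare [5, 17, 19].

**Lemma 2.2.** *Let $G$ be admissible and $\mathrm{Sol}(Q,G)\ne\emptyset$. Then $L$ is well defined, and:*

(a) *$\|Lu-s\|\le\|u-s\|$ for all $u\in Q$ and $s\in\mathrm{Sol}(Q,G)$;*

(b) *if $u_n\in Q$, $u_n\rightharpoonup u$ and $Lu_n-u_n\to0$, then $u\in\mathrm{Sol}(Q,G)$.*

*Proof.* The projection inequality gives $\langle Gu,u-v\rangle\ge\|u-v\|^2$. Hence (2.1) holds as soon as $\|Gw-Gu\|\le\|u-v\|/2$, and the search terminates with $Gw\neq0$. Since $\langle Gw,w-s\rangle\ge0$,
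$$\|Lu-s\|^2\le\|u-\sigma Gw-s\|^2\le\|u-s\|^2-\sigma^2\|Gw\|^2.\tag{2.2}$$
This proves (a).

In (b), the corresponding points $v_n,w_n$ are bounded. Suppose that $\|u_n-v_n\|$ is bounded away from zero along a subsequence. By uniform continuity, so is $\gamma^{i_n}$, and hence so is
$$\sigma_n\|Gw_n\|\ge\frac{\gamma^{i_n}\|u_n-v_n\|^2}{2\|Gw_n\|}.$$
This contradicts (2.2). Thus $u_n-v_n\to0$, and the projection inequality yields
$$\liminf_{n\to\infty}\langle Gu_n,y-u_n\rangle\ge0\qquad\forall y\in Q.$$
If $G$ is monotone, Lemma 2.1 finishes the proof.

Otherwise, suppose first that $\langle Gu_n,y_0-u_n\rangle$ has a positive limit along a subsequence for some $y_0\in Q$. For $y\in Q$ and $t\in(0,1)$, put $y_t=(1-t)y+ty_0$. Eventually $\langle Gu_n,y_t-u_n\rangle>0$ along that subsequence, so $\langle Gy_t,y_t-u\rangle\ge0$. Let $t\to0$ and apply Lemma 2.1.

If there is no such $y_0$, then $\langle Gu_n,y-u_n\rangle\to0$ for every $y\in Q$. Subtracting the case $y=u$ and using weak continuity, we obtain $\langle Gu,y-u\rangle=0$. ∎

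## 3. MAIN RESULTS

Let $N\ge3$. We work under the following conditions.

**(A1)** Each of the sets $S_1,\dots,S_N$ has one of two forms:

- *type V:* $S_i=\{x\in C:A_ix\in\mathrm{Sol}(Q_i,G_i)\}$, where $A_i$ is a bounded linear operator into a real Hilbert space and $G_i$ is admissible on the closed convex set $Q_i$;
- *type F:* $S_i=\mathrm{Fix}(T_i)$, where $T_i:C\to C$ is quasi-nonexpansive and $I-T_i$ is demiclosed at zero.

**(A2)** $S=S_1\cap\dots\cap S_N\neq\emptyset$.

**(A3)** $\Phi,f:C\to\mathcal H$ are Lipschitz continuous, $\mu>0$, and $B=\mu\Phi-f$ is $\eta$-strongly monotone for some $\eta>0$.

**(A4)** $\beta_k>0$, $\beta_k\to0$, $\sum\beta_k=\infty$, $0\le\varepsilon_k=o(\beta_k)$, and $\{\nu_k\}$ lies in a compact subinterval of $(0,1)$.

We seek the unique point $x^*\in S$ such that $\langle Bx^*,q-x^*\rangle\ge0$ for all $q\in S$.

**Algorithm 3.1.** Choose $x^0,x^1\in C$ and $\underline\delta,\chi\in(0,1)$. For $k\ge1$, proceed as follows.

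*Step 1.* Put $p^k=x^k+\alpha_k(x^k-x^{k-1})$, where $\alpha_k\ge0$ and $\|p^k-x^k\|\le\varepsilon_k$. Choose a possibly empty set $I_k\subset\{1,\dots,N\}$ of *active* constraints.

*Step 2.* Put $z_0^k=p^k$. For $i=1,\dots,N$, write $z=z_{i-1}^k$ and compute $z_i^k$, with a step size $\delta=\delta_{k,i}\in[\underline\delta,1]$:

- If $i\notin I_k$, put $z_i^k=P_Cz$.
- If $i\in I_k$ has type V, put
$$r_i^k=L_{Q_i,G_i}(P_{Q_i}A_iz)-A_iz,\qquad z_i^k=P_C(z+\delta A_i^*r_i^k),$$
where $\delta\|A_i^*r_i^k\|^2\le\chi\|r_i^k\|^2$.
- If $i\in I_k$ has type F, put
$$r_i^k=T_iP_Cz-P_Cz,\qquad z_i^k=P_Cz+\delta r_i^k,$$
where $\delta\le\chi$ unless $i=N$.

*Step 3.* With $(\hat p^k,\hat z^k)$ equal to either $(p^k,z_{N-1}^k)$ or $(x^k,x^k)$, put
$$x^{k+1}=P_C\big[\beta_kf(\hat z^k)+\nu_k\hat p^k+((1-\nu_k)I-\beta_k\mu\Phi)z_N^k\big].$$

**Remark 3.1.** (i) Take $N=3$, with constraints given by $(A,Q,G)$, $(I,C,F)$ and $T$. Let $I_k=\{1,2,3\}$ and $\delta_{k,3}=1$. The two choices in Step 3 then cover Algorithms 3.1 and 3.2 of [5].

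(ii) The assumptions of [5] imply (A1)–(A4). By weak compactness, sequential weak-to-norm continuity implies uniform continuity on bounded subsets. Moreover, the contraction constant of $f$ in [5] is smaller than the strong monotonicity constant of $\mu\Phi$.

(iii) As in [15], the norms $\|A_i\|$ need not be known. One may take $\delta=\min\{1,\chi\|r_i^k\|^2/\|A_i^*r_i^k\|^2\}$, with $\delta=1$ if $A_i^*r_i^k=0$.

Given integers $k_1<k_2<\cdots$, put
$$J_j=\{k:k_j\le k<k_{j+1}\},\qquad m_j=\sum_{k\in J_j}\beta_k.$$
We call the intervals $J_j$ *sweeps* if every constraint is active at least once in each of them. The sum of $\beta_k$ over an interval is its *mass*. The algorithm does not need to know the sweeps.

**Theorem 3.1.** *Assume (A1)–(A4), and let $\{x^k\}$ be generated by Algorithm 3.1. Suppose that there are sweeps with $m_j\to0$ and $m_{j+1}/m_j\to1$, and that one of the following holds.*

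(i) *The constraints can be divided into two groups, and there are numbers $h_j\ge0$ with $h_jm_j\to0$, with this property: whenever a constraint is active at $k\in J_j$, each constraint of its group is active at some $k'\in J_j$ with $|k-k'|\le h_j$.*

(ii) *$\sup_j|J_j|\,m_j<\infty$.*

(iii) *$\mathcal H$ is finite dimensional.*

*Then $x^k\to x^*$.*

*Proof.* Put
$$\Gamma_k=\|x^k-x^*\|^2,\qquad d_k=\sum_{i\in I_k}\|r_i^k\|,\qquad \pi(x)=\max\{0,\langle Bx^*,x^*-x\rangle\}.$$
The function $\pi$ is weakly continuous and vanishes on $S$. The letters $c,M$ denote positive constants independent of $k$. They may change from line to line until the end of Step 2.

**Step 1.** We show that $\{x^k\}$ is bounded and that
$$\Gamma_{k+1}\le(1-2\eta\beta_k)\Gamma_k-cd_k^2+2\beta_k\pi(x^k)+M(\varepsilon_k+\beta_k^2)(1+\Gamma_k).\tag{3.1}$$

Let $i\in I_k$ and $q\in S_i$. For type V, Lemma 2.2(a) gives $\|A_iz+r_i^k-A_iq\|\le\|A_iz-A_iq\|$, that is, $2\langle z-q,A_i^*r_i^k\rangle\le-\|r_i^k\|^2$. Hence
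$$\|z_i^k-q\|^2\le\|z_{i-1}^k-q\|^2-\underline\delta(1-\chi)\|r_i^k\|^2.\tag{3.2}$$
For type F, the same inequality holds with the coefficient $\delta(1-\delta)$. Thus (3.2) holds for both types, except that its last term must be dropped when $i=N$ has type F.

For every active constraint, $\|z_i^k-P_Cz_{i-1}^k\|\le\|r_i^k\|$. Since $z_i^k\in C$ for $i\ge1$,
$$\|z_i^k-x^k\|\le d_k+\varepsilon_k\qquad(0\le i\le N).\tag{3.3}$$
If $N\in I_k$ has type F, we also have
$$\underline\delta\|r_N^k\|\le\|z_N^k-z_{N-1}^k\|\le\|z_N^k-p^k\|+\sum_{i\in I_k,\ i<N}\|r_i^k\|.$$
For $\omega^k=\nu_kp^k+(1-\nu_k)z_N^k$, these estimates give
$$\begin{aligned}\|\omega^k-x^*\|^2&=\nu_k\|p^k-x^*\|^2+(1-\nu_k)\|z_N^k-x^*\|^2-\nu_k(1-\nu_k)\|z_N^k-p^k\|^2\\&\le\|p^k-x^*\|^2-cd_k^2.\end{aligned}\tag{3.4}$$

Put $g^k=\mu\Phi z_N^k-f(\hat z^k)$ and $R=1+\|x^k-x^*\|$. For every $q\in C$,
$$\|x^{k+1}-q\|\le\|\omega^k-\beta_kg^k-q\|+\varepsilon_k.\tag{3.5}$$
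By (3.3), $\|g^k-Bx^k\|\le M(d_k+\varepsilon_k)$ and $\|\omega^k-x^k\|\le d_k+\varepsilon_k$. By (3.4), the quantities $d_k$, $\|\omega^k-x^*\|$ and $\|g^k\|$ are at most $MR$. Strong monotonicity now yields
$$\langle g^k,\omega^k-x^*\rangle\ge\eta\Gamma_k-\pi(x^k)-M(d_k+\varepsilon_k)R.$$
Square (3.5) with $q=x^*$ and use (3.4). Young's inequality absorbs the term $M\beta_kd_kR$, and (3.1) follows.

Since $2\pi(x^k)\le\eta\Gamma_k/2+M$, we have $\Gamma_{k+1}\le(1-\eta\beta_k)\Gamma_k+M\beta_k$ for large $k$. Hence $\{x^k\}$ is bounded.

**Step 2.** We record four consequences. By boundedness and (3.1)–(3.5), we can fix $c,M$ such that
$$E_k:=\Gamma_k-\Gamma_{k+1}+M\beta_k\ge cd_k^2,\tag{3.6}$$
$$\|x^{k+1}-x^k\|\le d_k+M\beta_k,\tag{3.7}$$
$$\|x^{k+1}-q\|\le\|x^k-q\|+M\beta_k\qquad\forall q\in C\cap\bigcap_{i\in I_k}S_i.\tag{3.8}$$
Furthermore,
$$l_n\to\infty,\quad i\in I_{l_n},\quad d_{l_n}\to0,\quad x^{l_n}\rightharpoonup w\quad\Longrightarrow\quad w\in S_i.\tag{3.9}$$

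For type F, (3.9) follows from (3.3) and demiclosedness. For type V, put $u_n=P_{Q_i}A_iz_{i-1}^{l_n}$. Since $Lu_n\in Q_i$, we have $\|u_n-A_iz_{i-1}^{l_n}\|\le\|r_i^{l_n}\|$. Thus $u_n\rightharpoonup A_iw$ and $Lu_n-u_n\to0$, and Lemma 2.2(b) applies.

**Step 3.** We prove a monotonicity property of weak limits. Put $e_j=m_j^{-1}\sum_{k\in J_j}E_k$, and let $j_n\to\infty$ be such that $\{e_{j_n}\}$ is bounded. Suppose that
$$k_{j_n}\le s_n\le s_n'\le k_{j_n+1},\qquad x^{s_n}\rightharpoonup v,\qquad x^{s_n'}\rightharpoonup v'.$$
We claim that
$$v'=v\quad\text{or}\quad\|v'-x^*\|>\|v-x^*\|.\tag{3.10}$$

We pass to subsequences freely. By (3.6), both $\max d_k$ and the oscillation of $\Gamma_k$ on these sweeps tend to zero. By (3.7) and the Cauchy–Schwarz inequality, there is $M'$ such that
$$\|x^k-x^l\|\le M'\sqrt{|k-l|\,m_{j_n}}+Mm_{j_n}\qquad(k_{j_n}\le k,l\le k_{j_n+1}).\tag{3.11}$$

Suppose first that $v\in S_i$ for every constraint $i$ that is active in $[s_n,s_n')$. Then (3.8) gives $\|x^{s_n'}-v\|^2\le\|x^{s_n}-v\|^2+o(1)$. Expand both sides about $x^*$ and use $\Gamma_{s_n'}-\Gamma_{s_n}\to0$. We obtain $\langle v'-v,v-x^*\rangle\ge0$, that is,
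$$\|v'-x^*\|^2\ge\|v-x^*\|^2+\|v'-v\|^2.\tag{3.12}$$
We now treat the three hypotheses. The device of stopping when a new operator first appears comes from the theory of random products [1, 8].

*Case (i).* Suppose that a member of a fixed group is active at $l_n\in J_{j_n}$. By (3.9), (3.11) and $h_jm_j\to0$, each weak cluster point of $\{x^{l_n}\}$ belongs to all sets of that group. Also, over any part of the sweep in which nothing is active, the iterate moves by at most $Mm_{j_n}$.

If at most one group is active in $[s_n,s_n')$, these observations, applied at its first activation if there is one, show that (3.12) holds.

Otherwise, let $l_n$ be the first index such that both groups have been active in $[s_n,l_n]$, and let $x^{l_n}\rightharpoonup w$. By the preceding paragraph, (3.12) holds for the pair $(v,w)$. Either both groups are active at $l_n$, or one is active at $l_n$ and the other at the last earlier index at which anything is active. In the second case, the two iterates differ by $o(1)$, by (3.7). In both cases $w\in S$. Hence (3.12) also holds for $(w,v')$. Adding the two inequalities proves (3.10).

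*Case (ii).* For $t\in[0,1]$, put $l_n(t)=s_n+\lfloor t(s_n'-s_n)\rfloor$. By (3.11), uniformly in $t,t'$,
$$\|x^{l_n(t)}-x^{l_n(t')}\|\le M''\sqrt{|t-t'|}+o(1).$$
A diagonal argument gives a norm-continuous curve $X:[0,1]\to C$ from $v$ to $v'$ such that $x^{l_n(t_n)}\rightharpoonup X(t)$ whenever $t_n\to t$.

Fix $t<1$. Choose $t'>t$ such that $X([t,t'])$ avoids every $S_i$ that does not contain $X(t)$. By (3.9), none of these constraints is active in $[l_n(t),l_n(t'))$ for large $n$. Thus (3.12) gives
$$\|X(\tau)-x^*\|^2\ge\|X(t)-x^*\|^2+\|X(\tau)-X(t)\|^2\qquad(t\le\tau\le t').$$
By continuity, $\|X-x^*\|$ is nondecreasing on $[0,1]$. If it is constant, then $X$ is constant on a right neighborhood of each $t<1$, and hence on $[0,1]$. This proves (3.10).

*Case (iii).* Now $x^{s_n}\to v$. Let $l_n$ be the first index in $[s_n,s_n')$ at which a constraint with $v\notin S_i$ is active, and put $l_n=s_n'$ if there is none. By (3.8), $x^{l_n}\to v$. By (3.9), $l_n=s_n'$ for large $n$. Hence $v'=v$.

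**Step 4.** Divide a tail of the integers into consecutive intervals $W_n$, each a union of sweeps and of mass in $[1,2]$. We show that
$$\sum_{k\in W_n}\beta_k\pi(x^k)\to0.\tag{3.13}$$

We use averaging of Krylov–Bogolyubov type. Let $\mathcal K$ be the weak closure of $\{x^k\}$, with the weak topology. It is compact, and it is metrizable because it is bounded and lies in a separable closed subspace. Let $\bar x_j$ maximize $\pi$ over $\{x^k:k\in J_j\}$. On $\mathcal K^3\times[0,\infty]$, let $\rho_n$ be the measure that places mass $m_j$ at
$$Z_j=(x^{k_j},\bar x_j,x^{k_{j+1}},e_j)$$
for each $J_j\subset W_n$. Denote the coordinates by $(v,\bar x,v',e)$. The sum in (3.13) is at most $\int\pi(\bar x)\,d\rho_n$. It therefore suffices to prove that $\bar x\in S$ almost everywhere for every weak-* subsequential limit $\rho$ of $\{\rho_n\}$.

By telescoping, $\int e\,d\rho_n\le\sup_k\Gamma_k+2M$. Thus $e<\infty$ holds $\rho$-almost everywhere. Each point of the support of $\rho$ is a limit of points $Z_{j_n}$ with $j_n\to\infty$. If its last coordinate is finite, Step 3 applies. Consequently,
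$$\|v'-x^*\|\ge\|v-x^*\|\qquad\rho\text{-almost everywhere}.\tag{3.14}$$

The first and third marginals of $\rho_n$ differ in total variation by at most
$$2\max_{J_j\subset W_n}m_j+\sum_{J_j\subset W_n}|m_{j+1}-m_j|,$$
which tends to zero. Hence these two marginals of $\rho$ coincide. The function $\|\cdot-x^*\|$ is bounded and weakly lower semicontinuous on $\mathcal K$, and therefore integrable. It follows that equality holds almost everywhere in (3.14).

Take a point of the support with $e<\infty$ at which equality holds, and a corresponding sequence $\{j_n\}$. Let $w$ be any weak cluster point of $\{x^{l_n}\}$, where $l_n\in J_{j_n}$. Applying (3.10) to $(v,w)$ and $(w,v')$ gives $w=v$. In particular, $\bar x=v$. Choosing $l_n$ with $i\in I_{l_n}$ and using (3.9), we get $v\in S_i$ for every $i$. This proves (3.13).

**Step 5.** We conclude. By (3.1) and (3.13),
$$\Gamma_{k+1}\le(1-2\eta\beta_k)\Gamma_k+\vartheta_k,\qquad\vartheta_k\ge0,\qquad\sum_{k\in W_n}\vartheta_k\to0.$$
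If $w_n=\min W_n$, then $\Gamma_{w_{n+1}}\le\exp(-2\eta)\Gamma_{w_n}+o(1)$, so $\Gamma_{w_n}\to0$. Finally, $\max_{k\in W_n}\Gamma_k\le\Gamma_{w_n}+o(1)$. ∎

To state an exact condition, let $\sigma_k$ be the supremum of the masses of those intervals in $[k,\infty)$ throughout which some fixed constraint is inactive. Put $\sigma_k=0$ if there are none.

**Corollary 3.1.** *Assume (A1)–(A4). Suppose that $\mathcal H$ is finite dimensional, or that the constraints form two groups such that, within each group, either all members are active at the same iterations or all have bounded waiting times. If $\sigma_k\to0$, then $x^k\to x^*$.*

*Conversely, for any prescribed sets $I_k$ with $\sigma_k\not\to0$ and any prescribed types of the constraints, there is a problem in $\mathcal H=\mathbb R$ satisfying (A1)–(A3) for which $x^k\not\to x^*$.*

*Proof.* Let $\sigma_k\to0$ and put $t_k=\sum_{l<k}\beta_l$. Define
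$$\bar\sigma(t)=\sup\{\sigma_k+\beta_k:t_k\ge t\},\qquad m(t)=\frac1t\int_0^t\sqrt{\bar\sigma(s)}\,ds.$$
Then $m$ is positive and nonincreasing, $m(t)\to0$, and $m\ge\sqrt{\bar\sigma}$. Since $tm(t)$ is nondecreasing, $m(t+1)/m(t)\to1$.

Starting from a large $k_1$, let $k_{j+1}$ be the first index with $t_{k_{j+1}}\ge t_{k_j}+m(t_{k_j})$. Then $m_j=(1+o(1))m(t_{k_j})$ and $m_j>\sigma_{k_j}$. Thus the $J_j$ are sweeps, $m_j\to0$ and $m_{j+1}/m_j\to1$. Now apply Theorem 3.1(iii), or Theorem 3.1(i) with bounded $h_j$.

For the converse, some constraint $i$ is inactive on arbitrarily late finite intervals of mass at least $c>0$. Take $C=\mathbb R$, $\Phi x=x-1$, $f=0$ and $\mu=1$. For constraint $i$, take $T_i=0$ or $(A_i,Q_i,G_i)=(I,\mathbb R,I)$. For the others, take the identity mapping or $(I,\mathbb R,0)$. Then $x^*=0$. If $x^k\to0$, then $x^{k+1}-x^k=(1+o(1))\beta_k$ whenever $i\notin I_k$. Summing over those intervals gives a contradiction. ∎

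**Remark 3.2.** The theorems of [5] are the case $\sigma_k=0$. In the setting of [5], take $\beta_k=1/(k+1)$, apply $T$ in every iteration, and perform both linesearches only at indices $l_1<l_2<\cdots$. Convergence then holds for all data exactly when $l_{n+1}/l_n\to1$. The indices $\lceil\exp\sqrt n\,\rceil$ give the count stated in Section 1.

For general schedules in infinite dimensions, $\sigma_k\to0$ is not sufficient. The obstruction is the path constructed next. Its coarse shape is a weakly null curve of the kind used by Hundal [10]. We add small zigzags so that three operators can follow it.

**Lemma 3.1.** *There exist a Hilbert space $V$, closed convex subsets $S_1,S_2,S_3$ of its ball of radius $2$, each containing $0$, and vectors $y_j\rightharpoonup0$ $(j\ge j_0)$ with $\|y_j\|\le1$ and $y:=y_{j_0}\ne0$, with the following properties.*

(a) *A polygonal path in $S_3$ visits $y_{j_0},y_{j_0+1},\dots$ in order, with finitely many edges between consecutive ones. Its squared edge lengths are summable, and its edges are labelled periodically $3,1,3,2$. An edge from $v$ to $v+d$ with label $i$ lies in $S_i$ and satisfies $\langle d,q\rangle\ge0$ for all $q\in S_i$.*

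(b) *$y\in S_2$, and $\langle y,q\rangle\ge0$ for all $q\in S_2$.*

(c) *For each $j$, there is a decomposition $-y_j=c_j^1+c_j^2$ with $\langle c_j^i,q\rangle\ge0$ for all $q\in S_i$, $i=1,2$.*

*Proof.* All sequence indices below are at least $j_0$, which is taken sufficiently large. Put
$$n_j=2^{j^2},\qquad\theta_j=n_j^{-2/3},\qquad\lambda_j=j^{-3/2}.$$

**Step 1.** We construct $y_j$. Define unit vectors in $L^2(\mathbb R)$ by
$$\psi(t)=\sqrt{3/2}\,\max\{0,1-|\cdot-t|\}.$$
They satisfy $\|\psi(t)-\psi(s)\|\le\sqrt3|t-s|$. The even function $\kappa(t)=\langle\psi(t),\psi(0)\rangle$ is nonincreasing on $[0,\infty)$, positive on $[0,2)$ and zero afterwards. Also $\kappa(t)\ge1-\frac32t^2$.

Let $\Theta_{jj}=j^{-2}$ and $\Theta_{jl}=\theta_{\max\{j,l\}}$ for $j\ne l$. This matrix is diagonally dominant, hence positive semidefinite. Put $r_{j_0}=1/2$ and $r_{j+1}=(1+5\lambda_j)r_j$, so that $r_j\le3/4$. There are vectors $y_j$, with closed span $V_0$, whose Gram matrix is
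$$K_{jl}=\langle y_j,y_l\rangle=r_jr_l\big(\kappa(\log j-\log l)+\Theta_{jl}\big).$$
We have $\|y_j\|^2\le2/3$ and, for $l\ge j$,
$$K_{jl}\ge\frac{\theta_l}4,\qquad K_{jl}\ge\frac{\kappa(\log3)}4\ \text{ if }l\le3j,\qquad K_{jl}\le\theta_l\ \text{ if }l\ge8j.\tag{3.15}$$
In particular, $y_j\rightharpoonup0$.

For $l\ge j$, the properties of $\kappa$ give $K_{j+1,l}\ge(1+5\lambda_j)(1-3j^{-2})K_{jl}$. The factor $1-3j^{-2}$ is needed only for $l=j$. With $D_j=(1-3\lambda_j)y_{j+1}-y_j$, it follows that
$$\langle D_j,y_l\rangle\ge\lambda_jK_{jl},\qquad\langle\lambda_jy_{j+1},y_l\rangle\ge\lambda_jK_{jl}\qquad(l\ge j).\tag{3.16}$$

**Step 2.** We construct the path in $V=V_0\oplus\ell^2$. Choose orthogonal vectors $\xi_j\in\ell^2$ with $\|\xi_j\|^2=1/(j^2n_j)$, and put
$$\zeta_j=\frac1{n_j}\sum_{l<j}l^2n_l\,\xi_l.$$
Then $\langle\zeta_j,\xi_l\rangle$ equals $1/n_j$ for $l<j$ and vanishes otherwise. Moreover,
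$$0\le\langle\zeta_j,\zeta_l\rangle=\frac1{n_jn_l}\sum_{s<l}s^2n_s\le\frac1{l^2n_j}\qquad(l\le j).$$

To go from $y_j$ to $y_{j+1}$, repeat the following four edges $n_j$ times.

| Label | Edge vector | $\ell^2$-components of its endpoints |
|---|---|---|
| 3 | $\lambda_jy_{j+1}/n_j+\xi_j$ | $0,\ \ \xi_j$ |
| 1 | $D_j/n_j+\zeta_j$ | $\xi_j,\ \ \xi_j+\zeta_j$ |
| 3 | $\lambda_jy_{j+1}/n_j-2\xi_j$ | $\xi_j+\zeta_j,\ \ \zeta_j-\xi_j$ |
| 2 | $\lambda_jy_{j+1}/n_j+\xi_j-\zeta_j$ | $\zeta_j-\xi_j,\ \ 0$ |

The four vectors sum to $(y_{j+1}-y_j)/n_j$. Call this part of the path *stage $j$*. Its squared edge lengths sum to $O(j^{-2})$. Its vertices have norm at most $2$, and their $V_0$-components lie in
$$Y_j=\{ay_j+a'y_{j+1}:a,a'\ge0,\ \tfrac12\le a+a'\le\tfrac32\}.$$

Define three closed convex hulls: $S_1$ of $0$ and the edges labelled 1; $S_2$ of $0$, $y$ and the edges labelled 2; and $S_3$ of $0$ and the whole path. Property (b) holds because all $K_{jl}$ are positive.

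**Step 3.** We verify the inequality in (a). Let $d$ be an edge vector of stage $j$ with label $i$. Let $q$ be a vertex of stage $l$ that is among the generators of $S_i$.

First let $l\ge j$. By (3.16), the $V_0$-components contribute at least
$$\frac{\lambda_j}{2n_j}\min\{K_{jl},K_{j,l+1}\}$$
to $\langle d,q\rangle$. The $\ell^2$-components contribute at least $-4/(j^2n_j)$ if $l=j$, and at least $-4/n_l$ if $l>j$. By (3.15), the sum is nonnegative in each case:

- For $l=j$, use $j^{-2}=o(\lambda_j)$.
- For $j<l\le2j$, the minimum is at least $\kappa(\log3)/4$, while $n_j/n_l\le2^{1-2l}$.
- For $l>2j$, the minimum is at least $\frac14\,2^{-2(l+1)^2/3}$, while $n_j/n_l\le2^{-3l^2/4}$.

Now let $l<j$. For $i=3$, the $\ell^2$-contribution vanishes. For $i=2$, it is either $0$ or $1/n_j-\langle\zeta_j,\zeta_l\rangle\ge0$. In both cases the $V_0$-contribution is positive. For $i=1$, the $\ell^2$-contribution is at least $1/n_j$. The $V_0$-contribution is at least $-1/n_j$, since $\langle y_j,\cdot\rangle\le1$ on $Y_l$. This proves (a).

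**Step 4.** We verify (c). The series $\omega=\sum_l\theta_ll^2n_l\xi_l$ converges because $\sum l^2n_l^{-1/3}<\infty$. It satisfies
$$\langle\omega,\xi_l\rangle=\theta_l,\qquad0\le\langle\omega,\zeta_l\rangle=\frac1{n_l}\sum_{s<l}s^2n_s^{1/3}\le\theta_l.$$
By (3.15), for each $j$ there is $M_j>0$ such that $\langle y_j,\cdot\rangle\le M_j\theta_l$ on $Y_l$ for all $l$. The table now shows that $c_j^1=-y_j+M_j\omega$ and $c_j^2=-M_j\omega$ have the required properties. ∎

We say that $\{I_k\}$ has *waiting exponents* $a_1,\dots,a_N$ if, for some $\Lambda>0$, each constraint $i$ is active in every interval $[k,k+\Lambda k^{a_i}]$.

**Theorem 3.2.** *Let $N\ge3$, $0<b\le1$, $\beta_k=(k+1)^{-b}$ and $a_1\ge\dots\ge a_N\ge0$. The following are equivalent.*

(a) *Under (A1)–(A4), every sequence generated by Algorithm 3.1 with waiting exponents $a_1,\dots,a_N$ converges strongly to $x^*$.*

(b) *$a_1+a_2<b$ or $2a_1\le b$.*

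*Proof.* **Step 1.** We show that (b) implies (a). In both alternatives $a_1<b$. Put $k_{j+1}=k_j+\lceil\Lambda k_j^{a_1}\rceil+1$. The resulting intervals are sweeps, $m_j=O(k_j^{a_1-b})$, and $m_{j+1}/m_j\to1$. If $2a_1\le b$, apply Theorem 3.1(ii). If $a_1+a_2<b$, apply Theorem 3.1(i) with the groups $\{1\}$ and $\{2,\dots,N\}$ and with $h_j=O(k_j^{a_2})$.

Now suppose that (b) fails. If $a_1\ge b$, activate constraint 1 only at indices satisfying $l_{n+1}=l_n+\lceil l_n^b\rceil$, and the others always. Then $\sigma_k\not\to0$, and Corollary 3.1 shows that (a) fails. It remains to treat
$$b/2<a_1<b,\qquad a_2\ge b-a_1.$$

**Step 2.** We choose the problem. With the notation of Lemma 3.1, let
$$C=\mathcal H=V\oplus L^2(\mathbb R),\qquad\Phi x=x-Uy,\qquad f=0,\qquad\mu=1,$$
where $U\ge3$ will be fixed in Step 4. Take $\alpha_k=0$ and $\nu_k=\delta_{k,i}=1/2$. All constraints have type F, and $T_i=I$ for $i>3$. We shall prescribe a trajectory and then construct $T_1,T_2,T_3$ that generate it and satisfy $\mathrm{Fix}(T_i)=S_i$. By Lemma 3.1(c), $\langle y,q\rangle\le0$ on $S_1\cap S_2$. Hence $x^*=0$.

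**Step 3.** We prescribe the trajectory. Its $V$-component $v^k$ runs through cycles that begin and end at $y$. For a cycle beginning at index $K$, put
$$g=\lceil K^{a_1}\rceil,\qquad h=\lceil K^{b-a_1}\rceil,\qquad\ell=\lceil\sqrt{gh}\,\rceil.$$
Asymptotic statements refer to $K\to\infty$ with $U$ fixed. The first cycle begins so late that all estimates below hold. Note that $h\to\infty$, $g/h\to\infty$ and $g=o(K)$.

Let $j$ be the largest index for which both the number of edges from $y$ to $y_j$ and $\|c_j^1\|^2+\|c_j^2\|^2$ are at most $\sqrt{g/h}$. Then $j\to\infty$. The cycle has four phases, and each step carries a label.

1. Follow the path from $y$ to $y_j$. Divide each edge into $h$ equal steps, which inherit its label.
2. Go from $y_j$ to $0$ by repeating $\ell$ times the steps $c_j^1/\ell$ and $c_j^2/\ell$, labelled 1 and 2.
3. Go from $0$ to $\tau y$ in $h$ equal steps, labelled 2.
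4. Take $g$ steps $v^{k+1}=v^k+\beta_k(Uy-v^k)$, labelled 2.

Here $\tau=U-(U-1)/\prod(1-\beta_k)$, with the product taken over phase 4. Thus the cycle ends at $y$.

Phases 1–3 take $o(g)$ steps and have mass $o(1/h)$. Phase 4 has mass $(1+o(1))/h$. In particular, $\tau\to1$ from below, and $v^k\in[y/2,y]$ during phase 4. Writing $\Delta_k=v^{k+1}-v^k$, we have
$$\sum_{\text{phases 1–3}}\|\Delta_k\|^2\le C_0/h,$$
where $C_0$ is $2$ plus the sum of the squared edge lengths of the whole path. This constant does not depend on $U$.

In phase 2, $v^k$ is within $o(1)$ of $[0,y_j]$, so these points tend weakly to $0$. In the other phases, $v^k\in S_i\cap S_3$ when step $k$ has label $i$. Therefore
$$\text{every weak cluster point of }\{v^k\}\text{ along steps labelled }i\text{ lies in }S_i\cap S_3.\tag{3.17}$$

Put $R_K=9$ and
$$R_{k+1}-R_k=\begin{cases}-150(\|\Delta_k\|^2+U\beta_k)&\text{in phases 1–3},\\ \vartheta\beta_k&\text{in phase 4},\end{cases}$$
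where $\vartheta$ is chosen so that $R_k$ returns to $9$ at the end of the cycle. The preceding estimates give $0<\vartheta\le150C_0+1$ and $8\le R_k\le9$. With $t_k=\sum_{l<k}\beta_l$ and $\psi$ as in Lemma 3.1, define
$$x^k=v^k+\sqrt{R_k-\|v^k\|^2}\;\psi(t_k).$$
The square root lies in $[2,3]$. The points $x^k$ are distinct, $\|x^k\|^2=R_k$, and $x^k-v^k\rightharpoonup0$. Also,
$$\|x^{k+1}-x^k\|\le2\|\Delta_k\|+|R_{k+1}-R_k|+6\beta_k.\tag{3.18}$$
Since $v^k$ equals each of $y$ and $0$ infinitely often, $\{x^k\}$ does not even converge weakly.

**Step 4.** Put $w^k=x^{k+1}-x^k+\beta_k(x^k-Uy)$. We show that, if step $k$ has label $i$, then
$$4\|w^k\|^2+\langle w^k,x^k-q\rangle\le-\beta_k\qquad\forall q\in S_i.\tag{3.19}$$
We use the inequality $\langle x^{k+1}-x^k,x^k\rangle\le(R_{k+1}-R_k)/2$.

In phases 1–3, Lemma 3.1 gives $\langle\Delta_k,q\rangle\ge0$. Moreover, $\|x^k-Uy\|\,\|x^k-q\|\le10U$, and (3.18) gives $\|w^k\|\le3\|\Delta_k\|+O(\beta_k)$. The left side of (3.19) is therefore at most
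$$72\|\Delta_k\|^2+O(\beta_k^2)-75(\|\Delta_k\|^2+U\beta_k)+10U\beta_k\le-\beta_k.$$

In phase 4, $w^k\perp V$ and $\|w^k\|=O(\beta_k)$. The left side of (3.19) is at most
$$\beta_k\big(\vartheta/2+9-U\|y\|^2/2\big)+O(\beta_k^2).$$
Choosing $U$ with $U\|y\|^2\ge150C_0+23$ proves (3.19).

**Step 5.** We construct the mappings. Put $\bar z^k=x^k+w^k/(\frac12-\beta_k)$, so that
$$x^{k+1}=\tfrac12x^k+\tfrac12\bar z^k-\beta_k\Phi\bar z^k.$$
Thus the algorithm produces $x^{k+1}$ whenever $z_N^k=\bar z^k$. Since $\beta_k\le1/4$ during the cycles, (3.19) gives
$$\sup_{q\in S_i}\big(\|2\bar z^k-x^k-q\|^2-\|x^k-q\|^2\big)<0.\tag{3.20}$$
At a step labelled $i$, take $I_k=\{i\}\cup\{3,\dots,N\}$.

If $i=3$, define $T_3x^k=2\bar z^k-x^k$.

If $i\in\{1,2\}$, let $\Pi$ be the projection onto $L^2(\mathbb R)$ and put $\tilde z^k=\bar z^k+\tau_k\Pi\bar z^k$. Here $\Pi\bar z^k\neq0$, because $\bar z^k-x^k\to0$. Choose $\tau_k\in(0,1/k)$ so small that (3.20) holds with $\tilde z^k$ in place of $\bar z^k$; this is possible because $S_i$ is bounded. By avoiding countably many values of $\tau_k$, we also make $\tilde z^k$ different from all $x^l$ and all earlier $\tilde z^l$. Define
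$$T_ix^k=2\tilde z^k-x^k,\qquad T_3\tilde z^k=2\bar z^k-\tilde z^k=\bar z^k-\tau_k\Pi\bar z^k.$$

At all remaining points, put $T_i=P_{S_i}$ for $i=1,2,3$. The specially treated points lie outside $V$, and at each of them $T_i$ strictly decreases the distance to every point of $S_i$. Hence $T_i$ is quasi-nonexpansive with $\mathrm{Fix}(T_i)=S_i$. By construction, $z_N^k=\bar z^k$.

To check demiclosedness, let $u_n\rightharpoonup u$ and $u_n-T_iu_n\to0$. If infinitely many $u_n$ are not special points of $T_i$, then their distances to $S_i$ tend to zero, and $u\in S_i$. Otherwise their trajectory indices tend to infinity, because each special point has a nonzero residual. Since $\tilde z^k-x^k\to0$ and $x^k-v^k\rightharpoonup0$, (3.17) gives $u\in S_i$.

Before the first cycle, take $I_k=\emptyset$. Each of these iterations is the affine bijection $x\mapsto(1-\beta_k)x+\beta_kUy$, so a suitable $x^1$ leads to the prescribed first point. Afterwards, constraint 1 waits $O(g)=O(k^{a_1})$ iterations, constraint 2 waits $O(h)=O(k^{a_2})$ iterations, and all others are always active. Thus (a) fails. ∎

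**Remark 3.3.** The last example has $\sigma_k\to0$ and uses three schedules, one of which is active in every iteration of every cycle. It shows that Theorem 3.1(i) fails with three groups, and also fails if $h_jm_j\to0$ is weakened to boundedness.

The example has three constraints of type F. We do not claim that the necessity part of Theorem 3.2 holds for the narrower configuration of [5], which has two constraints of type V and one of type F. Theorem 3.1, both directions of Corollary 3.1, and the sufficiency part of Theorem 3.2 do apply to that configuration.
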